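\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Reverse chain rules and the entropy decrease of quantum channels}
\author{Claude}
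\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain rule of Berta and Tomamichel bounds the largest R\'enyi entropy decrease of a quantum channel by its sandwiched divergence from the unital positive maps, which need not preserve the trace. We determine how far this bound can be improved. For all orders $\alpha\geq1/2$, a reverse chain rule shows that the bound becomes an equality once the measured divergence is used instead. For fixed $1/2<\alpha<\infty$, the sandwiched bound loses $\log\log d+O(1)$ bits in the worst case in dimension $d$. Explicit examples show that the equality fails for channels at every order below $1/2$, and for merely positive trace preserving maps at every order in $(1/2,\infty)$. In the latter case it never fails by more than one bit.
\end{abstract}

\section{Introduction}

Let $W$ be a stochastic matrix with columns $W_x$, and let $V$ be a non-negative matrix whose columns $V_x$ add up to the all-ones vector. The chain rule for the R\'enyi divergence $D_\alpha$, with the counting measure as second input, bounds the change of the R\'enyi entropy of any distribution $P$ as
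\begin{align}\label{eq:classical}
H_\alpha(P)-H_\alpha(WP)\leq\max_xD_\alpha(W_x\|V_x)\,.
\end{align}
For $\alpha>1$ this is a form of Schur's test for the $\ell_\alpha$ operator norm. By the converse to that test \cite{gagliardo}, nothing is lost: the maximum over $P$ equals the minimum over $V$.

Berta and Tomamichel deduced a quantum version of Eq.~\eqref{eq:classical} from their sandwiched chain rule \cite[Corollary 4 and below]{bt}. For a positive trace preserving map $\cE$ and $\alpha\in[1,\infty]$ it reads
\begin{align}\label{eq:bt}
\Delta_\alpha(\cE)&:=\max_\rho\big\{H_\alpha(\rho)-H_\alpha(\cE(\rho))\big\}\nonumber\\
&\leq\inf_{\cF}\sup_\omega\tD_\alpha\big(\cE(\omega)\big\|\cF(\omega)\big)=:\tU_\alpha(\cE)\,,
\end{align}
where $\rho,\omega$ are states and $\cF$ is unital and positive. As in their chain rule, and like $V$ above, $\cF$ is not required to preserve the trace. We write $U^M_\alpha(\cE)$ for the right-hand side with the measured divergence in place of the sandwiched one.

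Here we settle how much room there is in Eq.~\eqref{eq:bt}. For quantum channels and $\alpha\in[1/2,\infty]$ we prove
\begin{align}\label{eq:exact}
\Delta_\alpha(\cE)=U^M_\alpha(\cE)\,.
\end{align}
In the same range, we find the largest value of $\tU_\alpha-\Delta_\alpha$ over channels in every dimension, up to a universal additive constant. Two further examples delimit Eq.~\eqref{eq:exact}. For $\alpha<1/2$ it fails by an amount logarithmic in the dimension. For $\alpha\in(1/2,\infty)$ it fails for a positive trace preserving map, although for such maps the two sides never differ by more than one bit.

Other bounds on the entropy change are given in \cite{holevo,bdw}, and divergences to sets of free channels are studied in \cite{gw}. For the von Neumann entropy, $\Delta_1$ has an asymptotic characterization as a work cost \cite{fbb}. The chain rules in \cite{ffrs,ff,bt} bound the output divergence from above, and those in \cite{fff} bound it from below through a divergence minimized over inputs. To our knowledge, none of these works gives a single-copy converse to Eq.~\eqref{eq:bt}.

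Our proof of Eq.~\eqref{eq:exact} builds on two known ideas. Rescaling a positive map by an optimizer of its norm is the Schur test argument, whose non-commutative form is developed by Coine, Laforge and Ricard \cite{clr} (see also \cite{pisier}). Averaging over imaginary powers in order to bound a measured divergence comes from the literature on recovery maps \cite{wilde,junge,sbt}.

Section~\ref{sec:methods} fixes the notation and proves an interpolation lemma. The reverse chain rule and the examples follow in Section~\ref{sec:main}, some consequences in Section~\ref{sec:applications}, and open questions in Section~\ref{sec:outlook}. Two proofs are deferred to the appendix.

\section{Notation and methods}\label{sec:methods}

All spaces are finite-dimensional, $\log$ is to base two, and $\succeq$ is the L\"owner order. Maps are linear and act from $\cB(\cH)$ to $\cB(\cH')$. We write $\cE^\dagger$ for the adjoint, $\cI$ for the identity map on a reference system, and $\Ad_A=A(\cdot)A^\dagger$. A channel is completely positive and trace preserving. A map is decomposable if it is the sum of a completely positive map and a completely positive map followed by the transpose.

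With an order $\alpha$ we always associate
\begin{align}
\theta=1-1/\alpha\quad\text{and}\quad\gamma=1-|\theta|\,,
\end{align}
so that $\alpha\in[1/2,\infty]$ corresponds to $\theta\in[-1,1]$. For a state $\rho$ and $\sigma\succ0$, the sandwiched R\'enyi divergence \cite{mdsft,wwy} is
\begin{align}
\tD_\alpha(\rho\|\sigma)&=\frac1{\alpha-1}\log\tQ_\alpha(\rho\|\sigma)\,,\nonumber\\
\tQ_\alpha(\rho\|\sigma)&=\big\|\sigma^{-\theta/2}\rho\sigma^{-\theta/2}\big\|_\alpha^\alpha\,,
\end{align}
with $\alpha\in\{1,\infty\}$ and singular $\sigma$ treated by limits. For fixed $\sigma\succ0$ it is jointly continuous in $(\rho,\alpha)$, and $H_\alpha(\rho)=-\tD_\alpha(\rho\|1)$.

The measured divergence $D^M_\alpha$ is the largest classical divergence obtained by measuring both arguments in one orthonormal basis. It lies below every extension of $D_\alpha$ that obeys data processing, and it equals $\tD_\alpha$ for $\alpha\in\{1/2,\infty\}$. Moreover \cite{bft},
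\begin{align}\label{eq:var}
D^M_\alpha(\rho\|\sigma)=\sup_{X\succ0}\log\frac{m_\theta(\rho,X)}{\Tr[\sigma X]}\,,
\end{align}
where $m_\theta(A,X)=(\Tr[AX^\theta])^{1/\theta}$ for $A\succeq0$ and $\theta\neq0$, and $m_0(\rho,X)=2^{\Tr[\rho\log X]}$. For either divergence $\mathbb D$ we set $\mathbb D(\cE\|\cF)=\sup_\omega\mathbb D(\cE(\omega)\|\cF(\omega))$. The stabilized version $\mathbb D^{\rm stab}(\cE\|\cF)$ is the supremum of $\mathbb D(\cE\otimes\cI\|\cF\otimes\cI)$ over reference systems.

For $\sigma\succ0$, the positive maps with a prescribed value $\cF(\sigma)$ form a compact set. By Eq.~\eqref{eq:var}, $D^M_\alpha(\cE\|\cF)$ is lower semicontinuous in $\cF$, so the infimum defining $U^M_\alpha$ is attained.

We use the following standard facts \cite{bhatia}. Positive trace preserving maps contract the trace norm of arbitrary matrices (Russo--Dye). Unital positive maps obey Choi's inequality $\Phi(Y^{-1})\succeq\Phi(Y)^{-1}$ for $Y\succ0$. The Araki--Lieb--Thirring inequality states for $B\succeq0$ and $\alpha>1$ that
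\begin{align}\label{eq:alt}
\Tr\big[(VBV^\dagger)^\alpha\big]\leq\Tr\big[B^\alpha(V^\dagger V)^\alpha\big]\,,
\end{align}
and it is reversed for $\alpha\in(0,1)$. For states $R$ and $S\succ0$ and $\theta\in[-1,1)\setminus\{0\}$, H\"older's inequality and its reverse give
\begin{align}\label{eq:holder}
m_\theta(R^{1-\theta},S)\leq1\,,\quad\text{with equality iff }R=S\,.
\end{align}

For $|\theta|\leq1$, the function $f_\theta(t)=(t^\theta-1)/\theta$, with $f_0=\ln$, is increasing and operator concave. It satisfies $f_\theta(t)\leq t-1$, and $f_\theta(m_\theta(\rho,X))=\Tr[\rho f_\theta(X)]$ for states $\rho$. Its derivative $\mathrm Df_\theta(X)$ multiplies the matrix block between eigenvalues $u,v$ of $X$ by the divided difference
\begin{align}\label{eq:dd}
(uv)^{\frac{\theta-1}2}\kappa_\theta\Big(\ln\frac uv\Big)\,,\quad\kappa_\theta(t)=\frac{\sinh(\theta t/2)}{\theta\sinh(t/2)}\,.
\end{align}
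The kernel $\kappa_\theta(t)$, extended by continuity, is positive and even in both variables, and $\kappa_\theta(0)=1$. For $t\neq0$ it increases strictly with $|\theta|$, up to $\kappa_{\pm1}=1$. For $|\theta|\geq1/2$ it is at most $2e^{-\gamma|t|/2}$. By monotonicity in $|\theta|$ we therefore have, for all $|\theta|\leq1$,
\begin{align}\label{eq:decay}
\kappa_\theta(t)\leq2e^{-\gamma|t|/4}\,.
\end{align}

\begin{lemma}[Hirschman \cite{hirschman}, see also \cite{sbt}]\label{lem:hirschman}
For $\theta\in(0,1)$ there is an even probability density $\beta_\theta$ on $\mathbb R$ with the following property. Let $w$ be an entire function into a finite-dimensional normed space, bounded on $0\leq\Re z\leq1$, with $\|w(it)\|\leq1$ for all real $t$. Then,
\begin{align}
\log\|w(\theta)\|\leq\theta\int\beta_\theta(t)\log\|w(1+it)\|\,\mathrm dt\,.
\end{align}
\end{lemma}

The next lemma produces the comparison map $\cF$.

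\begin{lemma}\label{lem:key}
Let $0<|\theta|\leq1$, let $\cG$ be a positive map, and let $\sigma,R\succ0$ on $\cH$ and $\tau,S\succ0$ on $\cH'$ be such that
\begin{align}\label{eq:fixed}
\cG(R^{1-\theta})=S^{1-\theta}\quad\text{and}\quad\cG^\dagger(S^\theta)=R^\theta\,.
\end{align}
Put $\cE=\Ad_{\tau^{\theta/2}}\circ\,\cG\circ\Ad_{\sigma^{-\theta/2}}$. Then, there is a positive map $\cF$ with $\cF(\sigma)=\tau$ such that
\begin{align}\label{eq:key}
m_\theta(\cE(\omega),X)\leq c\Tr[X\cF(\omega)]
\end{align}
for all states $\omega$ and all $X\succ0$. Here $c=1$ if $\cG$ is decomposable or $|\theta|=1$, and $c=2$ otherwise. If $\cG$ is completely positive, then $\cF$ can be chosen completely positive and such that Eq.~\eqref{eq:key} also holds for $\cE\otimes\cI$ and $\cF\otimes\cI$.
\end{lemma}

\begin{proof}
For $\theta=1$ take $\cF=\cE$. For $\theta\in(0,1)$ define
\begin{align}
a_z=R^{(z-\theta)/2}\sigma^{-z/2}\,,\quad b_z=\tau^{z/2}S^{(\theta-z)/2}\,,
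\end{align}
so that $\cE=\Ad_{b_\theta}\circ\,\cG\circ\Ad_{a_\theta}$. We have
\begin{align}
\Re z=0:&\quad b_z^\dagger b_z=S^\theta\,,\quad a_z^\dagger R^\theta a_z=1\,,\label{eq:left}\\
\Re z=1:&\quad a_z\sigma a_z^\dagger=R^{1-\theta}\,,\quad b_zS^{1-\theta}b_z^\dagger=\tau\,.\label{eq:right}
\end{align}

\emph{Decomposable maps.} Write $\cG=\cG_1+\cG_2$ with $\cG_1=\sum_j\Ad_{K_j}$ and $\cG_2(\cdot)=(\sum_j\Ad_{L_j}(\cdot))^T$. Let $w(z)$ be the direct sum over $j$ of the matrices
\begin{align}
X^{z/2}b_zK_ja_z\omega^{1/2}\quad\text{and}\quad\overline{X^{\bar z/2}b_{\bar z}}\,L_ja_z\omega^{1/2}\,,
\end{align}
where the bar denotes entrywise conjugation. This function is entire and bounded on the strip. It satisfies $\|w(z)\|_2^2=\Tr[X^{\Re z}\cE_z(\omega)]$ with
\begin{align}
\cE_z=\big(\Ad_{b_z}\circ\,\cG_1+\Ad_{b_{\bar z}}\circ\,\cG_2\big)\circ\Ad_{a_z}\,.
\end{align}
By Eqs.~\eqref{eq:fixed} and \eqref{eq:left}, $\cE_{it}$ preserves the trace, so $\|w(it)\|_2=1$. By Eqs.~\eqref{eq:fixed} and \eqref{eq:right}, $\cE_{1+it}(\sigma)+\cE_{1-it}(\sigma)=2\tau$. As $\beta_\theta$ is even, $\cF=\int\beta_\theta(t)\cE_{1+it}\,\mathrm dt$ maps $\sigma$ to $\tau$. Lemma~\ref{lem:hirschman} and the concavity of the logarithm give Eq.~\eqref{eq:key} with $c=1$.

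\emph{Positive maps.} Following the interpolation proof of data processing \cite{beigi,mhr}, we use the scalar function
\begin{align}
w(z)=\Tr\big[X^zb_z\,\cG\big(a_z\omega a_{\bar z}^\dagger\big)b_{\bar z}^\dagger\big]\,.
\end{align}
The operators $a_0^{-1}a_{it}$ and $b_{it}b_0^{-1}$ are unitary, and the positive map $\Ad_{b_0}\circ\,\cG\circ\Ad_{a_0}$ preserves the trace. Trace norm contraction thus gives $|w(it)|\leq1$.

For the other boundary line, take any vectors $u_0,u_1,v_0,v_1$. The expression $\bra v\cG(\proj u)\ket v$ is non-negative for $u=u_0+e^{is}u_1$ and $v=v_0+e^{i(s+\varphi)}v_1$. Averaging it over $s$ and then minimizing over $\varphi$ yields
\begin{align}
\big|\bra{v_0}\cG(\ket{u_0}\bra{u_1})\ket{v_1}\big|\leq\frac12\sum_{j,k=0}^1\bra{v_j}\cG(\proj{u_k})\ket{v_j}\,.
\end{align}
We expand $\omega$ and $X$ in eigenvectors and apply this to each term. The result is $|w(1+it)|\leq2\Tr[X\cF_t(\omega)]$, where $\cF_t$ is the average of the four maps $\Ad_{b_{1\pm it}}\circ\,\cG\circ\Ad_{a_{1\pm it}}$ with independent signs. Each of them sends $\sigma$ to $\tau$. Lemma~\ref{lem:hirschman} now gives Eq.~\eqref{eq:key} with $c=2$ for $\cF=\int\beta_\theta(t)\cF_t\,\mathrm dt$.

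\emph{Negative $\theta$.} The map $\cG'=\Ad_{S^\theta}\circ\,\cG\circ\Ad_{R^{-\theta}}$ satisfies Eq.~\eqref{eq:fixed} with $-\theta$ in place of $\theta$. It is decomposable or completely positive whenever $\cG$ is. The map that the lemma associates with it is $\cE'=\Ad_H\circ\,\cE\circ\Ad_{K^{-1}}$, where
\begin{align}
H=\tau^{-\theta/2}S^\theta\tau^{-\theta/2}\,,\quad K=\sigma^{-\theta/2}R^\theta\sigma^{-\theta/2}\,.
\end{align}
Since $\cE^\dagger(H)=K$, the map $\Ad_{K^{-1/2}}\circ\,\cE^\dagger\circ\Ad_{H^{1/2}}$ is unital. Choi's inequality at $Y=H^{-1/2}X^\theta H^{-1/2}$ becomes $\cE'^\dagger(X^{-\theta})\succeq\cE^\dagger(X^\theta)^{-1}$. Together with $\Tr[\omega C]\Tr[\omega C^{-1}]\geq1$ for $C\succ0$, this shows
\begin{align}
m_\theta(\cE(\omega),X)\leq m_{-\theta}(\cE'(\omega),X)\,.
\end{align}
Hence the map $\cF$ constructed for $\cE'$ also works for $\cE$.

Finally, for completely positive $\cG$ we take $\cG_2=0$. Replacing $\cG$ by $\cG\otimes\cI$ and tensoring $\sigma,\tau,R,S$ with the identity then replaces $\cF$ by $\cF\otimes\cI$.
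\end{proof}

\section{Main results}\label{sec:main}

We begin with a reverse chain rule. Given $\cE$, $\sigma$ and the desired value of $\cF(\sigma)$, one can choose $\cF$ and $\rho$ so that the usual inequality turns around.

\begin{proposition}\label{prop:reverse}
Let $\cE$ be positive and trace preserving, $\sigma,\tau\succ0$, and $\alpha\in[1/2,\infty]$. Then, there are a state $\rho$ and a positive map $\cF$ with $\cF(\sigma)=\tau$ such that
\begin{align}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\geq\tD_\alpha(\rho\|\sigma)+D^M_\alpha(\cE\|\cF)-\log c\,.
\end{align}
Here $c=1$ if $\cE$ is decomposable or $\alpha\in\{1/2,\infty\}$, and $c=2$ otherwise. If $\cE$ is a channel, the inequality holds with a completely positive $\cF$ and with $D_\alpha^{M,\rm stab}(\cE\|\cF)$.
\end{proposition}

\begin{proof}
We let $\rho$ attain
\begin{align}\label{eq:T}
T=\max_\rho\big\{\tD_\alpha(\cE(\rho)\|\tau)-\tD_\alpha(\rho\|\sigma)\big\}\,.
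\end{align}
By Eq.~\eqref{eq:var} we have to find $\cF$ such that, for all $\omega$ and $X$,
\begin{align}\label{eq:goal}
m_\theta(\cE(\omega),X)\leq c\,2^T\Tr[X\cF(\omega)]\,,
\end{align}
with a reference system included if $\cE$ is a channel. For $\alpha=\infty$, inserting $\sigma/\Tr\sigma$ in Eq.~\eqref{eq:T} shows $\cE(\sigma)\preceq2^T\tau$, and we take
\begin{align}
\cF=2^{-T}\cE+\big(\tau-2^{-T}\cE(\sigma)\big)\Tr[\cdot]/\Tr\sigma\,.
\end{align}

For finite $\alpha$, note that $T$ is continuous in $(\cE,\alpha)$ and that $\cF$ ranges over a compact set. Eq.~\eqref{eq:goal} therefore passes to limits. So we may assume that $\alpha\neq1$ and, after mixing in the completely depolarizing channel, that $\cE$ and $\cE^\dagger$ map states to positive definite operators.

Put $\cG=2^{-\theta T}\Ad_{\tau^{-\theta/2}}\circ\,\cE\circ\Ad_{\sigma^{\theta/2}}$. The definition of $T$ says that $\|\cG(R'^{1-\theta})\|_\alpha^{1/\theta}\leq1$ for all states $R'$, with equality for some state $R$. Then $S=\cG(R^{1-\theta})^\alpha$ is a positive definite state, and $\cG(R^{1-\theta})=S^{1-\theta}$. Let $C=\cG^\dagger(S^\theta)^{1/\theta}\succ0$. By Eq.~\eqref{eq:holder} and homogeneity,
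\begin{align}
m_\theta(R'^{1-\theta},C)&=m_\theta\big(\cG(R'^{1-\theta}),S\big)\nonumber\\
&\leq\|\cG(R'^{1-\theta})\|_\alpha^{1/\theta}\leq1\,,
\end{align}
with equality at $R'=R$. Again by Eq.~\eqref{eq:holder}, the left-hand side has maximum $\Tr C$, attained only at $R'=C/\Tr C$. It follows that $R=C\succ0$, and so Eq.~\eqref{eq:fixed} holds. Lemma~\ref{lem:key} gives Eq.~\eqref{eq:key} for $2^{-\theta T}\cE$, which is Eq.~\eqref{eq:goal}.
\end{proof}

For $\sigma=1$ and $\tau=1$, the forward and reverse rules meet.

\begin{corollary}\label{cor:exact}
Let $\cE$ be positive and trace preserving, and $\alpha\in[1/2,\infty]$. Then,
\begin{align}\label{eq:sandwich}
\Delta_\alpha(\cE)\leq U^M_\alpha(\cE)\leq\Delta_\alpha(\cE)+1\,.
\end{align}
The first inequality is an equality if $\cE$ is decomposable or $\alpha\in\{1/2,\infty\}$. For a channel $\cE$ there is a unital completely positive $\cF$ with $D^{M,\rm stab}_\alpha(\cE\|\cF)=\Delta_\alpha(\cE)$.
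\end{corollary}

\begin{proof}
Given $\rho$ and a unital positive $\cF$, feed the eigenvectors of $\rho$ to both maps and measure in an eigenbasis of $\cE(\rho)$. This produces matrices $W,V$ as in Eq.~\eqref{eq:classical}, which proves the first inequality, in fact for all $\alpha>0$. The remaining claims follow from Proposition~\ref{prop:reverse}.
\end{proof}

The first inequality is also implicit in \cite[Proposition 3]{bt}, and our contribution is the converse. Next, we quantify what is gained over Eq.~\eqref{eq:bt}.

\begin{theorem}\label{thm:gap}
Let $\alpha\in[1/2,\infty]$ and $d\in\mathbb N$. Let $G_\alpha(d)$ be the supremum of $\tU_\alpha(\cE)-\Delta_\alpha(\cE)$ over channels with input and output dimension at most $d$. Then, with $\gamma=1-|1-1/\alpha|$,
\begin{align}
-5\leq G_\alpha(d)-\log\big(1+\gamma\log d\big)\leq4\,.
\end{align}
\end{theorem}

The lower bound comes from symmetric pure-state channels. For a distribution $s$ on $\mathbb Z_N$, let $\ket\psi=\sum_y\sqrt{s_y}\ket y$ and $\Omega=\sum_ye^{2\pi iy/N}\proj y$. With $\ket{\psi_x}=\Omega^x\ket\psi$ we define
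\begin{align}
\cC_s(\omega)=\sum_{x\in\mathbb Z_N}\bra x\omega\ket x\,\proj{\psi_x}\,.
\end{align}

\begin{lemma}\label{lem:cq}
Let $\cN$ be positive and trace preserving, and $\alpha\in(0,\infty)$. Then, $\cN\otimes\cC_s$ is positive and
\begin{align}
\Delta_\alpha(\cN\otimes\cC_s)\leq\Delta_\alpha(\cN)+\log N-H_\alpha(s)\,.
\end{align}
In particular, $\Delta_\alpha(\cC_s)\leq\log N-H_\alpha(s)$.
\end{lemma}

\begin{proof}
Let $\rho_x=\bra x\rho\ket x$ be the diagonal blocks of the input, $B=\sum_x\cN(\rho_x)\otimes\proj x$, and $V=\sum_x\ket{\psi_x}\bra x$. The output is $\Ad_{1\otimes V}(B)\succeq0$. The matrix $V^\dagger V$ is circulant with eigenvalues $Ns_y$, so all diagonal entries of $(V^\dagger V)^\alpha$ equal $v=N^{\alpha-1}\sum_ys_y^\alpha$. For $\alpha>1$, Eq.~\eqref{eq:alt} gives
\begin{align}
\Tr\big[\Ad_{1\otimes V}(B)^\alpha\big]&\leq v\sum_x\Tr[\cN(\rho_x)^\alpha]\nonumber\\
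&\leq v\,2^{(\alpha-1)\Delta_\alpha(\cN)}\Tr[\rho^\alpha]\,,
\end{align}
where we also used $\sum_x\Tr[\rho_x^\alpha]\leq\Tr[\rho^\alpha]$. All these inequalities reverse for $\alpha<1$, and $\alpha=1$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $\gamma=0$ we have $\tD_\alpha=D^M_\alpha$ and hence $G_\alpha(d)=0$. Assume from now on that $\gamma>0$.

\emph{Upper bound.} Take $\cF$ from Corollary~\ref{cor:exact}. Let $\cF'$ be the average of $\cF$ and the unital map $\Tr[\cdot]\,1/\dim\cH$. By Eq.~\eqref{eq:var}, $D^M_\alpha(\cE\|\cF')\leq\Delta_\alpha(\cE)+1$. Since $\cF(\omega)\preceq1$, the condition number of $\cF'(\omega)$ is at most $d+1$. Lemma~\ref{lem:bins} in the appendix gives
\begin{align}
\tD_\alpha(\cE\|\cF')\leq\Delta_\alpha(\cE)+3+\log\big(1+\gamma\log(d+1)\big)\,,
\end{align}
and $1+\gamma\log(d+1)\leq2(1+\gamma\log d)$.

\emph{Lower bound.} Put $L=2^{\lceil8/\gamma\rceil}$ and $d_j=L^j$. Let $k\geq1$ be maximal with $N=\sum_{j=0}^{k-1}d_j\leq d$. Then $d<2L^k$ and $\log L\leq9/\gamma$, so that
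\begin{align}\label{eq:k}
1+\gamma\log d\leq11k\,.
\end{align}
Split $\mathbb Z_N$ into blocks of sizes $d_j$, with projectors $P_j$. Let $s$ be constant on block $j$, with total weight $p_j=d_j^\theta/\zeta$, where $\zeta=\sum_jd_j^\theta$. Thus $\ket\psi=\sum_j\sqrt{p_j}\ket{u_j}$ with unit vectors $u_j$ in the blocks. For $\Lambda=\sum_jd_jP_j$ and $\psi=\proj\psi$ we have
\begin{align}\label{eq:value}
\tD_\alpha(\psi\|\Lambda)=\log k-H_\alpha(s)\,.
\end{align}
Indeed, both sides equal $\theta^{-1}\log(k/\zeta)$ for $\alpha\neq1$, because $\sum_ys_y^\alpha=k\zeta^{-\alpha}$. For $\alpha=1$ both equal $-\frac1k\sum_j\log d_j$.

Let $\cF$ be unital and positive, and $F_x=\cF(\proj x)$. At an arbitrarily small cost we may assume $F_x\succ0$. As $\sum_xF_x=1$, the matrix
\begin{align}\label{eq:A}
A=\sum_x\Omega^{-x}F_x\Omega^x
\end{align}
has unit diagonal. Now $\tD_\alpha(\psi\|B)=-\log m_{-\theta}(\psi,B)$ is a decreasing function of the concave functional $g(B)=\bra\psi f_{-\theta}(B)\ket\psi$. Consequently,
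\begin{align}\label{eq:sym}
\tD_\alpha(\cC_s\|\cF)&\geq\max_x\tD_\alpha\big(\psi\big\|\Omega^{-x}F_x\Omega^x\big)\nonumber\\
&\geq\log N+\tD_\alpha(\psi\|A)\,.
\end{align}

We compare $A$ with $r\Lambda$ for $r=7/3$. From $\bra{u_j}A\ket{u_j}\leq\Tr[P_jA]=d_j$ we get $|\bra{u_i}A\ket{u_j}|\leq\sqrt{d_id_j}$. By Eq.~\eqref{eq:decay},
\begin{align}
\sum_{n\in\mathbb Z}\kappa_\theta(n\ln L)\leq1+4\sum_{n\geq1}4^{-n}=r\,.
\end{align}
Eq.~\eqref{eq:dd} for $f_{-\theta}$ then yields
\begin{align}
\mathrm Dg(r\Lambda)[A]&\leq\frac{r^{-\theta-1}}\zeta\sum_{i,j}\kappa_\theta\big((i-j)\ln L\big)\nonumber\\
&\leq\frac{r^{-\theta}k}\zeta=\mathrm Dg(r\Lambda)[r\Lambda]\,.
\end{align}
By concavity $g(A)\leq g(r\Lambda)$, that is, $\tD_\alpha(\psi\|A)\geq\tD_\alpha(\psi\|\Lambda)-\log r$. Eqs.~\eqref{eq:value} and \eqref{eq:sym} and Lemma~\ref{lem:cq} combine to
\begin{align}
\tU_\alpha(\cC_s)-\Delta_\alpha(\cC_s)\geq\log(k/r)\,.
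\end{align}
The claim follows from Eq.~\eqref{eq:k} and $11r<32$.
\end{proof}

The lower bound persists if $\cF$ is restricted to unital channels, or if the sandwiched divergence is stabilized or replaced by a larger one. Lastly, we show that the restrictions in Corollary~\ref{cor:exact} cannot be dropped.

\begin{theorem}\label{thm:limits}
(i) For $\alpha\in(0,1/2)$ and $d\geq2$, there is a channel $\cE$ on $\mathbb C^d$ with
\begin{align}
U^M_\alpha(\cE)-\Delta_\alpha(\cE)\geq\frac{1-2\alpha}{1-\alpha}\log d-2\,.
\end{align}
(ii) For $\alpha\in(1/2,\infty)$, there is a positive trace preserving map $\cE:\cB(\mathbb C^8)\to\cB(\mathbb C^{40})$ with $U^M_\alpha(\cE)>\Delta_\alpha(\cE)$.
\end{theorem}

\begin{proof}
For (i) take $\cE=\cC_s$ with $N=d$, $s_0=1-1/d$, and $s_y=1/(d(d-1))$ otherwise. Then $\sum_y\sqrt{s_y}\leq2$. Moreover, $s_y\geq d^{-2}$ gives $H_\alpha(s)\geq\frac{1-2\alpha}{1-\alpha}\log d$. For any unital positive $\cF$, the entries of the matrix in Eq.~\eqref{eq:A} have modulus at most one, so
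\begin{align}
\sum_x\bra{\psi_x}F_x\ket{\psi_x}=\bra\psi A\ket\psi\leq4\,.
\end{align}
Choose the input $x$ with the smallest summand, and measure in a basis containing $\psi_x$. This shows $D^M_\alpha(\cE\|\cF)\geq\log(d/4)$, and Lemma~\ref{lem:cq} concludes. Part (ii) is proved in the appendix.
\end{proof}

In summary, Eq.~\eqref{eq:exact} holds for all channels exactly when $\alpha\geq1/2$. It holds for all positive trace preserving maps exactly when $\alpha\in\{1/2,\infty\}$. Since the measured divergence is minimal, no other quantum R\'enyi divergence obeying data processing restores the equality in the remaining cases.

\section{Applications}\label{sec:applications}

For $\alpha=1$ and Gibbs operators $\sigma,\tau$, the quantity in Eq.~\eqref{eq:T} is the thermodynamic capacity of a channel. In suitable units, it is the asymptotic work per copy needed to implement the channel \cite{fbb}. For trivial Hamiltonians, Corollary~\ref{cor:exact} expresses it as
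\begin{align}
\Delta_1(\cE)=\min_\cF D_1^{M,\rm stab}(\cE\|\cF)\,,
\end{align}
with the minimum over unital completely positive maps. This formula involves neither smoothing nor a limit of many copies.

We can also regularize Eq.~\eqref{eq:bt}. Let $\cE$ be a channel with dimensions at most $d$, and $\alpha\in[1/2,\infty]$. The stabilized part of Corollary~\ref{cor:exact} implies $\Delta_\alpha(\cE\otimes\cI)\leq\Delta_\alpha(\cE)$. Applying the copies of $\cE$ one at a time, and using product inputs for the other direction, gives $\Delta_\alpha(\cE^{\otimes n})=n\Delta_\alpha(\cE)$. For $\alpha\geq1$ this additivity is known \cite{djkr}. Theorem~\ref{thm:gap} now shows
\begin{align}
0\leq\tU_\alpha(\cE^{\otimes n})-n\Delta_\alpha(\cE)\leq\log(1+n\gamma\log d)+4\,.
\end{align}
The sandwiched bound is therefore tight after regularization. Together with the lower bound of Theorem~\ref{thm:gap}, this shows that $\tU_\alpha$ is not additive for any $\alpha\in(1/2,\infty)$.

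\section{Outlook}\label{sec:outlook}

For positive trace preserving maps and $\alpha\in(1/2,\infty)$, the supremum of $U^M_\alpha-\Delta_\alpha$ lies in $(0,1]$, and we do not know its value. For general $\sigma$ and $\tau$, Proposition~\ref{prop:reverse} only bounds the minimum of $D^M_\alpha(\cE\|\cF)$ subject to $\cF(\sigma)=\tau$ from above. An exact expression in terms of state divergences would extend Corollary~\ref{cor:exact} to non-trivial Hamiltonians.

\appendix

We first compare the two divergences uniformly in the order. Grouping eigenvalues before pinching is a standard device \cite{th,ht}. The point here is that each group may span a ratio of $2^{1/\gamma}$.

\begin{lemma}\label{lem:bins}
Let $\rho$ be a state, let $\sigma\succ0$ have condition number at most $\chi$, and $\alpha\in(1/2,\infty)$. Then,
\begin{align}
\tD_\alpha(\rho\|\sigma)\leq D^M_\alpha(\rho\|\sigma)+\log(1+\gamma\log\chi)+2\,.
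\end{align}
\end{lemma}

\begin{proof}
As $D^M_\alpha$ is non-decreasing in $\alpha$, the case $\alpha=1$ follows by a limit from below. Let $\alpha\neq1$. Divide the spectrum of $\sigma$ into $k\leq1+\gamma\log\chi$ groups of ratio at most $2^{1/\gamma}$, with projectors $P_j$. Write $B=\sigma^{-\theta/2}\rho\sigma^{-\theta/2}$ as $\sum_jB^{1/2}P_jB^{1/2}$. For $\alpha>1$, convexity of $\Tr[(\cdot)^\alpha]$ gives
\begin{align}
\tQ_\alpha(\rho\|\sigma)\leq k^{\alpha-1}\sum_j\tQ_\alpha(P_j\rho P_j\|P_j\sigma P_j)\,,
\end{align}
and for $\alpha<1$ concavity gives the reverse.

It remains to treat a single block, whose operators we again call $\rho,\sigma$. We need a basis whose diagonal entries $p_i,q_i$ of $\rho,\sigma$ satisfy $\tQ_\alpha\leq4^{\alpha-1}Q$ for $\alpha>1$, and the reverse for $\alpha<1$, where $Q=\sum_ip_i^\alpha q_i^{1-\alpha}$. After rescaling we have $1\preceq\sigma^\gamma\preceq2$, and in particular $q_i\geq1$.

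If $2/3\leq\alpha\leq2$, then $1\preceq\sigma\preceq4$. In an eigenbasis of $\rho$, both $\tQ_\alpha$ and $Q$ lie between $\Tr[\rho^\alpha]$ and $4^{1-\alpha}\Tr[\rho^\alpha]$, as required.

If $\alpha>2$, let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$, with orthonormal eigenvectors $w_i$. The Gram--Schmidt basis of $\sigma^{-1/2}w_1,\sigma^{-1/2}w_2,\dots$ has $p_i\geq\lambda_iq_i$, so $Q\geq\sum_i\lambda_i^\alpha$. Since $-\theta=\gamma-1$, we get $\tQ_\alpha\leq2^\alpha\sum_i\lambda_i^\alpha\leq4^{\alpha-1}Q$.

If $\alpha<2/3$, we use the measurement of Fuchs and Caves \cite{fc}. Write $\rho=M\sigma M$ with $M\succeq0$, and take an eigenbasis of $M$ with eigenvalues $\mu_i$. Then $p_i=\mu_i^2q_i$, and as $2\alpha>1$,
\begin{align}
Q\leq\sum_i(\mu_iq_i)^{2\alpha}&\leq\Tr\big[(M^{1/2}\sigma M^{1/2})^{2\alpha}\big]\nonumber\\
&=\Tr\big[(\sigma^{1/2}\rho\sigma^{1/2})^\alpha\big]\,.
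\end{align}
Since $-\theta=1-\gamma$, we get $\tQ_\alpha\geq2^{-\alpha}Q\geq4^{\alpha-1}Q$.
\end{proof}

The last example is built from anticommuting matrices, a known source of non-decomposable maps \cite{stormer}. We show that equality would force $\cF$ to be non-linear.

\begin{proof}[Proof of Theorem~\ref{thm:limits}(ii)]
\emph{The map.} Let $J_j,J_j'$ for $0\leq j\leq3$ be eight pairwise anticommuting Hermitian unitaries on $\mathbb C^{16}$. Let $e_j$ be the Pauli matrices $1,\mathsf X,\mathsf Y,\mathsf Z$ divided by $\sqrt2$. Put $\Gamma(B)=\sum_j\Tr[e_jB]J_j$, and define $\Gamma'$ likewise with $J_j'$. For Hermitian $B,B'$ we have
\begin{align}\label{eq:clifford}
\big(\Gamma(B)+\Gamma'(B')\big)^2=\|B+iB'\|_2^2\,1\,.
\end{align}
For a two-qubit operator $\omega$ let $\omega_{\mathsf Z}=\Tr_1[(\mathsf Z\otimes1)\omega]$, let $\omega_{\mathsf X}$ be defined likewise, and set
\begin{align}
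\Psi(\omega)=\frac1{16}\big(\Tr[\omega]\,1+\Gamma(\omega_{\mathsf Z})+\Gamma'(\omega_{\mathsf X})\big)\,.
\end{align}
The operator $\omega_{\mathsf Z}+i\omega_{\mathsf X}$ is twice an off-diagonal block of $\omega$ in the $\mathsf Y$ eigenbasis of the first qubit. For $\omega\succeq0$, the bound $|\omega_{ab}|^2\leq\omega_{aa}\omega_{bb}$ shows that its $2$-norm is at most $\Tr\omega$. By Eq.~\eqref{eq:clifford}, $\Psi$ is positive. It preserves the trace and $4\Psi$ is unital, so the first inequality of Eq.~\eqref{eq:sandwich} gives $\Delta_\beta(\Psi)\leq-2$ at every order $\beta$.

Let $P_i=\proj i\otimes1$ and $K=P_0/\sqrt2+P_1$. For a state $\xi\succ0$ on $\mathbb C^4$, define the positive trace preserving map
\begin{align}
\cN(\omega)=\Psi(K\omega K)\oplus\tfrac12\Tr[P_0\omega]\,\xi\,.
\end{align}
For a rank-one qubit projector $\pi$, the operators $\Pi_i=\frac12(1+(-1)^i\Gamma(\pi))$ are complementary projectors of rank eight. The outputs $\nu_i=\cN(\proj i\otimes\pi)$ are
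\begin{align}
\nu_0=\tfrac1{16}\Pi_0\oplus\tfrac12\xi\,,\qquad\nu_1=\tfrac18\Pi_1\oplus0\,.
\end{align}
We have $H_\alpha(\nu_1)=3$. For pure $\xi$ one finds $H_\alpha(\nu_0)\leq H_{1/2}(\nu_0)=2\log(2+2^{-1/2})<3$. For maximally mixed $\xi$ one finds $H_\alpha(\nu_0)>H_\infty(\nu_0)=3$. We can therefore fix $\xi\succ0$ with $H_\alpha(\nu_0)=3$. Our map is $\cE=\cN\otimes\cC_s$ with $s=(2/3,1/3)$.

\emph{Its entropy decrease.} For $\beta>1$ we combine $\Delta_\beta(\Psi)\leq-2$, Eq.~\eqref{eq:alt}, and Jensen's inequality $(\Tr[P_0\omega])^\beta\leq2^{\beta-1}\Tr[P_0\omega^\beta]$ to obtain
\begin{align}
\Tr[\cN(\omega)^\beta]&\leq4^{1-\beta}\Tr[K^{2\beta}\omega^\beta]+\tfrac12\Tr[\xi^\beta]\Tr[P_0\omega^\beta]\nonumber\\
&=2^{\beta-1}\sum_i\Tr[\nu_i^\beta]\Tr[P_i\omega^\beta]\,.
\end{align}
This is reversed for $\beta<1$. Thus $\Delta_\beta(\cN)\leq1-\min_iH_\beta(\nu_i)$, by continuity also at $\beta=1$. With $h=3+H_\alpha(s)$, Lemma~\ref{lem:cq} gives $\Delta_\alpha(\cE)\leq2-h$.

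\emph{Equality determines $\cF$.} Since $U^M_\alpha$ is attained, it suffices to rule out a unital positive $\cF$ with $D^M_\alpha(\cE\|\cF)\leq2-h$. Suppose that one exists, and put $\cF'=2^{2-h}\cF$. Eq.~\eqref{eq:var} and $f_\theta(t)\leq t-1$ show that
\begin{align}
\phi(\omega,X)=\Tr[X\cF'(\omega)]-\Tr[f_\theta(X)\cE(\omega)]-\Tr\omega
\end{align}
is non-negative for all $\omega\succeq0$ and $X\succ0$.

Fix $\pi$, and let $\omega_i=\proj i\otimes\pi\otimes\frac12 1$. The outputs $\eta_i=\cE(\omega_i)=\nu_i\otimes\diag(s)$ have R\'enyi entropy $h$, and their supports are orthogonal complements. The operators $Y_i=(2^h\eta_i)^\alpha$ satisfy
\begin{align}\label{eq:Y}
\Tr Y_i=2^h\,,\quad\Tr\big[\eta_if_\theta(Y_i+\epsilon Y_{1-i})\big]=0
\end{align}
for every $\epsilon>0$. Letting $\epsilon\to0$ in $\phi(\omega_i,Y_i+\epsilon Y_{1-i})\geq0$, and using positivity of $\cF'$ for $i\neq j$, we get
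\begin{align}\label{eq:delta}
\Tr[Y_j\cF'(\omega_i)]\geq\delta_{ij}\,.
\end{align}

The operator $Y=2^\alpha Y_0+Y_1$ does not depend on $\pi$, because $2\eta_0+\eta_1=(\frac18 1\oplus\xi)\otimes\diag(s)$. The four states $\omega_i$ belonging to $\pi$ and to $1-\pi$ add up to half the identity. Summing Eq.~\eqref{eq:delta} thus gives $\Tr[Y\cF'(1)]\geq4(2^\alpha+1)$. On the other hand, unitality gives
\begin{align}
\Tr[Y\cF'(1)]=2^{2-h}\Tr Y=4(2^\alpha+1)\,.
\end{align}
So Eq.~\eqref{eq:delta} is an equality for all $i,j$ and $\pi$.

With $X_\pi=Y_0+Y_1\succ0$, Eq.~\eqref{eq:Y} now yields $\phi(\omega_0+\omega_1,X_\pi)=0$. As $\phi$ is non-negative and linear in $\omega$, it vanishes at $(\omega,X_\pi)$ for every $\omega\succeq0$ supported in the range of $1\otimes\pi\otimes1$. For such $\omega$ the point $X_\pi$ minimizes $\phi(\omega,\cdot)$, and differentiation gives
\begin{align}\label{eq:forced}
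\cF'(\omega)=\mathrm Df_\theta(X_\pi)[\cE(\omega)]\,.
\end{align}

\emph{The contradiction.} By linearity, Eq.~\eqref{eq:forced} applies to $\omega=\mathsf X\otimes\pi\otimes\proj0$, for which
\begin{align}
\cE(\omega)=\frac1{8\sqrt2}\big(\Gamma'(\pi)\oplus0\big)\otimes\proj\psi\,.
\end{align}
The unitary $\Gamma'(\pi)$ exchanges the ranges of $\Pi_0$ and $\Pi_1$. Put $u=(2^h/24)^\alpha$. The eigenvalue of $X_\pi$ on $\Pi_i\otimes\proj y$ is $u$ for $i=y$, it is $2^\alpha u$ for $(i,y)=(1,0)$, and it is $2^{-\alpha}u$ for $(i,y)=(0,1)$. Consider the block $\bra0\cF'(\omega)\ket1$ with respect to the last output qubit. By Eq.~\eqref{eq:dd} it equals
\begin{align}
(\Pi_0+\kappa\Pi_1)\Gamma'(\pi)=\frac{1+\kappa}2\Gamma'(\pi)+\frac{1-\kappa}2\Gamma(\pi)\Gamma'(\pi)
\end{align}
up to a positive factor independent of $\pi$, where $\kappa=\kappa_\theta(2\alpha\ln2)$. Since $|\theta|<1$, we have $\kappa<1$.

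This block and $\Gamma'(\pi)$ are both linear in $\pi$. Hence $\pi\mapsto\Gamma(\pi)\Gamma'(\pi)$ agrees with a linear map on rank-one projectors. Summing over the eigenprojectors of $\mathsf X$, and then over those of $\mathsf Z$, must give the same result. That is, $J_1J_1'=J_3J_3'$. This is impossible, because $J_1$ anticommutes with the left-hand side and commutes with the right-hand side.
\end{proof}

\end{document}
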